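# Geometric Guarantees for the Approximate Vanishing Ideal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate vanishing ideal algorithms describe a noisy data set by polynomials that take small values on it. Small values do not place the data near the roots of these polynomials, and often there are no common roots at all. We introduce the *geometric approximate vanishing ideal algorithm* (GAVI), which controls distances instead. If $m$ points in $\mathbb R^n$ lie within distance $r$ of an unknown variety of dimension $d$ and degree $\Delta$, then GAVI moves each point by at most $3r$ onto an exact variety of dimension at most $d$ and degree $(2d\Delta)^{O(d)}\log(2m)$. For fixed $d$, its running time is nearly linear in $mn$ and polynomial in $\Delta$. The noise may be adversarial, outliers cost a constant factor, and the variety may be singular, reducible, or arbitrarily curved. We deduce a $(1+\lambda)$-approximation for least-squares fitting of varieties with a similar increase in degree, generators with a common root near every data point, and a generalization bound that does not depend on $n$.

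## 1 Introduction

Data that obey polynomial laws lie on an algebraic variety. Without noise, the laws satisfied by $X=\{x_1,\dots,x_m\}\subseteq\mathbb R^n$ can be found by linear algebra: one computes generators of the *vanishing ideal* $\mathcal I_X$, which consists of all polynomials that are zero on $X$. An arbitrarily small perturbation of $X$ destroys these laws. *Approximate vanishing ideal* algorithms therefore return polynomials whose values on $X$ are small, subject to a normalization.

Small values are a substitute for the property of interest, namely that the data lie close to a simple variety. The substitute can fail in two ways. The generators may have no common root, so that they generate the whole polynomial ring. If they do have common roots, these may be farther from the data than the noise level by an unbounded factor, see Example 2.1.

Minimizing the distance directly is the nonlinear analogue of principal component analysis. The problem is not convex, and generic global methods take time exponential in the number of unknown coefficients. In this paper, we show that it can be solved approximately in polynomial time for every fixed intrinsic dimension, provided that the degree of the output may grow polynomially.

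### 1.1 Contributions

GAVI takes a data set $X$, a dimension $d$, and a degree $\Delta$. It returns a variety $W$ of dimension at most $d$ and degree $(2d\Delta)^{O(d)}\log(2m)$, together with real points $y_1,\dots,y_m\in W$. We prove the following.

1. **Geometric Guarantee:** With high probability, for every variety $V$ of dimension at most $d$ and degree at most $\Delta$, and for every $r$ above a chosen precision,
$$|\{j:\|x_j-y_j\|>3r\}|\le C_0\,|\{j:\operatorname{dist}(x_j,V)>r\}|,$$
where $C_0$ is an absolute constant (Theorem 4.1). There is no noise model and no regularity assumption.

2. **Polynomial Time:** The running time is $mn(2d\Delta)^{O(d)}$ up to logarithmic factors. For comparison, a hypersurface of dimension $d$ and degree $\Delta$ already has $\binom{\Delta+d+1}{d+1}$ coefficients.

3. **Least Squares:** For fixed $d$ and $\lambda>0$, the mean squared distance of the best variety of degree $\Delta$ can be matched in polynomial time up to the factor $1+\lambda$, by a variety whose degree is polynomial in $\Delta$ and $\log m$ (Theorem 5.1).

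4. **Exact Generators and Generalization:** The moved points yield generators with a common root at every $y_j$ (Corollary 5.2). The geometric guarantee extends to out-sample data with a sample size that does not depend on $n$ (Theorem 6.1).

### 1.2 Related Works

Möller and Buchberger (1982) gave the first algorithm for the exact vanishing ideal. Versions that tolerate noise include those of Heldt et al. (2009) and Limbeck (2013), vanishing component analysis (Livni et al., 2013), and the *oracle approximate vanishing ideal algorithm* (OAVI) of Wirth and Pokutta (2022), which is our starting point. The known guarantees for OAVI concern the values of the generators and the size of the output (Wirth and Pokutta, 2022; Wirth et al., 2023). Pelleriti et al. (2025) use such generators to describe data manifolds and point out that the approximate vanishing ideal is typically the unit ideal.

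Distances have been addressed by first-order approximation (Taubin, 1991; Kera and Kehrein, 2025) and by searching for admissible perturbations of the data (Abbott et al., 2008; Fassino and Torrente, 2010). To our knowledge, none of these methods has a worst-case approximation ratio.

Statistical results assume a noise model. González-Sanz et al. (2025) treat Gaussian noise of known covariance, and Capitao-Miniconi et al. (2023) treat unknown noise that is independent of the signal and has independent blocks. Fefferman et al. (2016) and Tamai (2026) test whether data lie near a manifold or a complete intersection. They impose quantitative regularity and search exhaustively.

Efficient worst-case guarantees were known for special varieties, such as graphs of polynomials (Arora and Khot, 2003) and unions of affine subspaces. The closest result is that of Feldman et al. (2007), who approximate the best union of $\Delta$ affine subspaces by a larger union. For these, some enlargement is unavoidable unless P = NP (Megiddo and Tamir, 1982). We obtain a guarantee of this type against all varieties.

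Several of our tools are borrowed:

- Gaussian rounding of semidefinite programs (Goemans and Williamson, 1995);
- error-locator polynomials (Welch and Berlekamp, 1986);
- Kronecker's parametrization of a variety (see Giusti et al., 2001);
- random projections in generalization bounds (Arriaga and Vempala, 2006);
- successive halving of the data (Mettu and Plaxton, 2004; Feldman et al., 2007).

The new ingredients are two convex constraints that express closeness to a variety without any condition number, and a translation step that reduces the resulting polynomial loss to a constant.

### 1.3 Outline

Section 2 states the problem and the facts that we cite. Section 3 shows how closeness to roots can be expressed by convex constraints. Section 4 presents and analyzes GAVI. Section 5 treats least squares and generators, Section 6 treats out-sample data, and Section 7 discusses limitations.

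## 2 Preliminaries

Throughout, $1\le d<n$ and $\Delta\ge1$ are integers, and $X=\{x_1,\dots,x_m\}$ lies in the unit ball of $\mathbb R^n$. Repeated points are allowed. Norms of vectors are Euclidean, and constants in $O(\cdot)$ are absolute.

A *variety* is the set of common roots in $\mathbb C^n$ of a family of polynomials. Its *degree* is the sum of the degrees of its irreducible components. Let $\mathcal V(d,\Delta)$ be the set of nonempty varieties of dimension at most $d$ and degree at most $\Delta$. We measure $\operatorname{dist}(x,V)$ in $\mathbb C^n$, which only strengthens our results. The points that we return are real.

**Example 2.1 (Small values, distant roots).** For small $\delta>0$, let $X\subseteq\mathbb R^2$ consist of the origin and the points $\pm(1,\delta)$, $\pm(\frac12,2\delta)$, $\pm(\delta,1)$, $\pm(2\delta,\frac12)$, ignoring the scaling to the unit ball. All points are within $2\delta$ of the coordinate axes. Run OAVI in variables $t_1<t_2$ with an exact oracle and vanishing parameter $\delta^2$. Its first generator is $t_1t_2-\delta(a+bt_1^2)$, where $(a,b)\to(86/103,20/103)$ as $\delta\to0$. Every real root of this generator is at distance at least $\sqrt\delta$ from the origin, which is a data point.

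**Problem 2.2 (Setting).** Given $X$, $d$, and $\Delta$, construct a variety of dimension at most $d$ and small degree whose real points are almost as close to $X$ as the best $V\in\mathcal V(d,\Delta)$.

We work in the real number model. Uniform and Gaussian samples have unit cost, and the real roots of a univariate polynomial have cost polynomial in its degree. We use the following known facts.

**(F1) Degrees** (Heintz, 1983). Both $\deg(V\cap V')$ and $\deg(V\times V')$ are at most $\deg V\deg V'$. Passing to the Zariski closure of an affine image increases neither degree nor dimension. Every $V$ is cut out by polynomials of degree at most $\deg V$.

**(F2) Hilbert function** (Chardin, 1989). The restrictions to $V\in\mathcal V(d,\Delta)$ of the polynomials of degree at most $l$ form a space of dimension at most $\Delta\binom{l+d}{d}$.

**(F3) Volume** (see Chirka, 1989). Let $V$ be irreducible of dimension $e\ge1$, and let $\omega_e$ be the volume of the unit ball of $\mathbb C^e$. The $2e$-dimensional volume of $V$ inside a ball of radius $R$ is at most $\deg V\cdot\omega_eR^{2e}$. It is at least $\omega_eR^{2e}$ if the center lies on $V$.

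**(F4) Remez inequality** (Brudnyi and Ganzburg, 1973). Let $Q\subseteq\mathbb R^e$ be a convex body, $l\ge1$, and $P\neq0$ a polynomial of degree at most $l$. The set of points of $Q$ where $|P|\le c^{\,l}\max_Q|P|$ has volume at most $4e\,c\operatorname{vol}(Q)$. For complex coefficients, apply this to the real part of a suitable multiple of $P$.

**(F5) Uniform convergence** (Warren, 1968; see Vershynin, 2018, Section 8.3). Consider the events $\{\zeta:Q_\zeta(a)>0\}$ for $a\in\mathbb R^\nu$, where each $Q_\zeta$ is a polynomial of degree at most two. This class has VC dimension $O(\nu)$. Hence, over $M$ independent samples, the expected largest deviation between frequency and probability is $O(\sqrt{\nu/M})$.

**Lemma 2.3 (Covering).** *If $U$ has dimension at most $e$, then its part inside a ball of radius $R$ can be covered by $\deg U\cdot(1+2R/r)^{2e}$ balls of radius $r$.*

*Proof.* On each component of positive dimension, take a maximal $r$-separated subset of this part. The open balls of radius $r/2$ around its points are disjoint and lie in a ball of radius $R+r/2$. Now apply (F3). ∎

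## 3 Convex Optimization

We search for polynomials $g$ that satisfy constraints $A_i(g)\le B_i(g)$, where $A_i$ and $B_i$ are positive semidefinite quadratic forms. Each constraint will compare $g$ with itself near one data point. Thus, every point has its own normalization.

> **Algorithm 1: ORACLE**
>
> **Input:** Pairs $(A_i,B_i)$ of positive semidefinite forms on a Euclidean space, and $\gamma>0$.
>
> 1. Minimize $\max_i\langle A_i-B_i,F\rangle$ up to additive error $\gamma$ over all $F\succeq0$ with $\operatorname{tr}F=1$.
> 2. Return a centered Gaussian vector $g$ with covariance $F$.

The ellipsoid method performs Line 1 in time polynomial in the dimension, the number of pairs, and $\log(2+\max_i\|A_i-B_i\|/\gamma)$.

We call the input *feasible* if the minimum is at most zero. Extend the forms to complex vectors by $A(g)=A(\operatorname{Re}g)+A(\operatorname{Im}g)$. A *witness* is a bounded, nonzero, random complex vector $g^*$ with $\mathbb EA_i(g^*)\le\mathbb EB_i(g^*)$ for all $i$. A witness proves feasibility: add the second moment matrices of its real and imaginary parts and normalize the trace.

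**Lemma 3.1 (Rounding).** *If the input is feasible, then for every $i$ and $\alpha\in(0,1)$,*
$$\mathbb P\big[A_i(g)>\alpha^{-3}(B_i(g)+\gamma\|g\|^2)\big]\le3\alpha.$$

*Proof.* Let $B=B_i+\gamma\|\cdot\|^2$ and $b=\mathbb EB(g)>0$. Then $\mathbb EA_i(g)\le b$, so $A_i(g)>b/\alpha$ has probability at most $\alpha$. We can write $B(g)/b=\sum_lc_l\xi_l^2$ with independent standard Gaussians $\xi_l$ and weights $c_l\ge0$ of sum one. By the exponential Markov inequality,
$$\mathbb P[B(g)\le\alpha^2b]\le\exp(1/2)\prod_l(1+c_l/\alpha^2)^{-1/2}\le2\alpha.\qquad∎$$

The next two lemmas will supply witnesses. The first says that a nearby root forces a polynomial to be small compared with its average on either side.

**Lemma 3.2 (Dip).** *Let $\varphi$ be a complex univariate polynomial of degree at most $D$, where $D\ge1$, with a root within $\rho$ of $s\in\mathbb R$. If $\ell\ge2D^2\rho$, then for both signs,*
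$$|\varphi(s)|^2\le\Big(\frac{8D^3\rho}{\ell}\Big)^2\,\frac1\ell\int_0^\ell|\varphi(s\pm\sigma)|^2\,d\sigma.$$

*Proof.* Let $H$ be the maximum of $|\varphi|$ on the interval in question. Markov's inequality for polynomials gives $|\varphi^{(l)}(s)|\le(2D^2/\ell)^lH$. Expanding around $s$ and evaluating at the root yields
$$|\varphi(s)|\le(\exp(2D^2\rho/\ell)-1)H\le4D^2\rho H/\ell.$$
Expansion in Legendre polynomials shows that $H$ is at most $D+1$ times the root mean square of $\varphi$ on the interval. ∎

The second lemma recovers a point from a projection. Its denominator $\varphi'$ may vanish at any given argument, so we average over a circle. Witnesses are allowed to be random, which makes this averaging admissible.

**Lemma 3.3 (Lift).** *Let $x,v_1,\dots,v_\Delta\in\mathbb C^n$ and $s,s_1,\dots,s_\Delta\in\mathbb C$. Suppose that $\min_a|s-s_a|\le\ell$ and that $\|x-v_a\|\le\Gamma|s-s_a|$ for all $a$. Put*
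$$\varphi(\omega)=\prod_a(\omega-s_a),\qquad\varphi_a(\omega)=\frac{\varphi(\omega)}{\omega-s_a},\qquad\chi=\sum_av_a\varphi_a.$$
*Let $|s'-s|\le2\ell$, and let $\|\cdot\|_\circ$ be the root mean square over the circle $|\omega-s'|=6\ell$. Then*
$$\|\varphi'x-\chi\|_\circ\le24\,\Gamma\Delta^2\ell\,\|\varphi'\|_\circ.$$

*Proof.* Expand in powers of $(\omega-s')/(6\ell)$, so that $\|\cdot\|_\circ$ is the Euclidean norm of the coefficient vector. Let $c_0,\dots,c_\Delta$ be the coefficients of $\varphi$. Some root is within $3\ell$ of $s'$, so $|c_0|\le\sum_{l\ge1}2^{-l}|c_l|$. Hence
$$\|\varphi\|_\circ\le2\Big(\sum_{l\ge1}|c_l|^2\Big)^{1/2}\le12\ell\|\varphi'\|_\circ.$$

Let $b=(s_a-s')/(6\ell)$, and let $Z$ be the nilpotent shift matrix of order $\Delta$. The coefficient vector of $6\ell\varphi_a$ is mapped to $(c_1,\dots,c_\Delta)$ by $I-bZ$ and to $(c_0,\dots,c_{\Delta-1})$ by $Z^\top-bI$. The first matrix has an inverse of norm at most $\Delta$ if $|b|\le1$. The second has an inverse of norm at most $\Delta/|b|$ if $|b|>1$. Thus,
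$$\max\{6\ell,|s'-s_a|\}\,\|\varphi_a\|_\circ\le\Delta\|\varphi\|_\circ.$$
Since $|s-s_a|\le2\max\{6\ell,|s'-s_a|\}$, every summand of $\varphi'x-\chi=\sum_a(x-v_a)\varphi_a$ has norm at most $2\Gamma\Delta\|\varphi\|_\circ$. Summing and using the first display proves the claim. ∎

## 4 The Geometric Approximate Vanishing Ideal Algorithm (GAVI)

### 4.1 Algorithm Overview

GAVI repeatedly calls a subroutine, TRIAL, which tries to fit half of the remaining points at a given scale $\delta$. TRIAL projects the points to $\mathbb R^{d+1}$ and fits a hypersurface there. It lifts the hypersurface back to $\mathbb R^n$ by a rational map, and then corrects the lift by translations.

#### 4.1.1 Parameters

Fix a precision $\epsilon\in(0,\frac12)$ and a failure probability $\beta\in(0,\frac12)$. Let
$$\alpha=\tfrac1{300},\quad D=(d+2)\Delta,\quad k=\tbinom{D+d+1}{d+1},\quad M=C_1k,\quad\eta=\tfrac{\alpha}{12C_1}.$$
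Here $C_1$ is an absolute integer such that the deviation in (F5) is at most $\alpha$ whenever $\nu\le2k+1$. For $\delta\in[\epsilon,1]$, let
$$\rho=\frac{32(d+1)^2\Delta\delta}{\eta^2},\qquad\ell=\frac{12D^3\rho}{\alpha^2},\qquad\Gamma=\frac{2\Delta}\eta,\qquad L=24\Gamma\Delta^2\ell,$$
$$K=\frac{2L}{\alpha^2\delta},\qquad N=\big\lceil2\Delta D^{d+1}(16K+17)^{4d}\big\rceil.$$
Thus, $K=O(d^5\Delta^7)$, and $k$, $M$, and $N$ are $(2d\Delta)^{O(d)}$.

To fix the accuracy of ORACLE, let $R=2\ell+2\sqrt{(d+1)/\alpha}$, define $\theta$ by
$$4(d+1)(2R/\epsilon)^{d+1}(2\theta)^{1/(2D)}=\alpha/2,$$
and let $\gamma=\alpha^4\theta\epsilon^2/4$. Then $\log(1/\gamma)$ is polynomial in $d$, $\Delta$, and $\log(1/\epsilon)$.

#### 4.1.2 Constraints

We write points of $\mathbb R^{d+1}$ as $z=(t,s)$ with $t\in\mathbb R^d$. Let $\mathcal P$ be the $k$-dimensional space of real polynomials in $z$ of degree at most $D$. We let $\|g\|^2$ be the mean of $g^2$ over $[-1,1]^{d+1}$, and we sum over components for vectors of polynomials. Put
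$$J^\pm_z(g)=\frac1\ell\int_0^\ell g(t,s\pm\sigma)^2\,d\sigma.$$
For $g,q\in\mathcal P$ and $p\in\mathcal P^n$, the two kinds of constraints are
$$g(z)^2\le\tfrac{\alpha^4}2J_z^\pm(g),\tag{DIP}$$
$$\|q(z')x-p(z')\|^2\le L^2q(z')^2.\tag{LIFT}$$

> **Algorithm 2: TRIAL**
>
> **Input:** A nonempty set $S\subseteq\{1,\dots,m\}$ and a scale $\delta\in[\epsilon,1]$.
>
> 1. Draw a standard Gaussian matrix $\pi\in\mathbb R^{(d+1)\times n}$. An *encoding* of $x$ is a point $z=(t,s)=\pi x+\delta\xi$ with a fresh standard Gaussian vector $\xi$.
> 2. Draw $M$ independent triples $(x,z,z')$. Here $x=x_j$ for a uniform $j\in S$, the point $z=(t,s)$ is an encoding of $x$, and $z'=(t,s+\sigma)$ with $\sigma$ uniform in $[-2\ell,2\ell]$.
> 3. Obtain $g$ from ORACLE with the constraints (DIP) for all triples and both signs. Let $h=g\,\partial_sg$. If $h=0$, the trial fails.
> 4. Obtain $(q,p)$ from ORACLE with the constraints (LIFT) for all triples, where $p$ takes values in the span of the sampled points $x$.
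> 5. Draw $\tau$ uniformly from $[-\ell,\ell]$. Let $\Phi(t,s)=(p/q)(t,s+\tau)$. Let $W_0$ be the Zariski closure of the image under $\Phi$ of the complex roots of $h$ at which the denominator is nonzero.
> 6. For each $j\in S$, draw an encoding $(t,s)$ of $x_j$, and let $s^*$ be a real root of $h(t,\cdot)$ nearest to $s$. Set $y_j^0=\Phi(t,s^*)$ and $w_j=x_j-y_j^0$.
> 7. Draw $10N$ uniform indices $i\in S$. Return the union of the translates $W_0+w_i$. For each $j\in S$, return $y_j=y_j^0+w_i$, where $w_i$ is the drawn residual nearest to $w_j$.

Undefined residuals are skipped, and an undefined point counts as infinitely far from $x_j$. A trial *succeeds* if $\|x_j-y_j\|\le\frac94\delta$ for at least half of the indices $j\in S$.

> **Algorithm 3: GAVI**
>
> **Input:** $X$, $d$, $\Delta$, $\epsilon$, and $\beta$.
>
> Start with $S=\{1,\dots,m\}$ and $W=\emptyset$. While $S\ne\emptyset$, perform the following *round*.
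>
> 1. For each $\delta=\epsilon(4/3)^i\le1$, where $i=0,1,\dots$, run $\lceil\log_2((1+\log_2m)/\beta)\rceil$ independent trials on $S$.
> 2. Accept a successful trial with the smallest $\delta$, and add its variety to $W$. Keep those $y_j$ with $\|x_j-y_j\|\le\frac94\delta$, and remove their indices from $S$.
> 3. If no trial succeeded, add the origin to $W$, set $y_j=0$ for all $j\in S$, and stop.

### 4.2 Analysis

**Theorem 4.1 (Geometric guarantee).** *GAVI returns a variety $W$ of dimension at most $d$ and degree at most $(2d\Delta)^{O(d)}\log(2m)$, and points $y_1,\dots,y_m\in W\cap\mathbb R^n$. With probability at least $1-\beta$, for all $V\in\mathcal V(d,\Delta)$ and all $r\ge\epsilon$,*
$$|\{j:\|x_j-y_j\|>3r\}|\le C_0\,|\{j:\operatorname{dist}(x_j,V)>r\}|,$$
*where $C_0=1/\eta$ is an absolute constant. The expected running time is*
$$mn\,(2d\Delta)^{O(d)}\operatorname{polylog}\big(m/(\epsilon\beta)\big).$$

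In Sections 4.2.1–4.2.4, we fix $S$ and $\delta$ and assume the following.

> **(H)** Some $V\in\mathcal V(d,\Delta)$ satisfies $\operatorname{dist}(x_j,V)>\delta$ for at most $\eta|S|$ indices $j\in S$.

By (F1), taking a cylinder over a component does not increase its degree. We may thus assume that every component of $V$ has dimension $d$.

#### 4.2.1 Random Projection

Let $\pi_0$ consist of the first $d$ rows of $\pi$, and let $u^\top$ be the last row. Almost surely, the projective closures of $V$ and $\ker\pi_0$ do not meet at infinity. Then $\pi_0:V\to\mathbb C^d$ is a branched cover with $\deg V$ sheets, and $\|v\|/(1+\|\pi_0v\|)$ is bounded on $V$ (see Chirka, 1989). List the fiber over $t$ with multiplicities as $v_a(t)$, and let $s_a(t)=u^\top v_a(t)$. Define
$$f(t,s)=\prod_a(s-s_a(t)),\qquad\chi(t,s)=\sum_av_a(t)\prod_{b\ne a}(s-s_b(t)).$$
These functions are symmetric in the sheets and hence entire. By their growth, they are polynomials of degree at most $\Delta$. The set of roots of $f$ is $\pi(V)$.

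We call a triple $(x,z,z')$ with $z=(t,s)$ *good* if
$$\min_a|s-s_a(t)|\le\rho\qquad\text{and}\qquad\|x-v_a(t)\|\le\Gamma|s-s_a(t)|\ \text{ for all }a.$$

**Lemma 4.2 (Random line).** *Let $P$ be a polynomial on $\mathbb C^{d+1}$ of degree at most $\Delta$ with a root $b$, and let $a$ be a uniform real unit vector. With probability at least $1-\eta$, the line $\mathbb Ca$ contains a root of $P$ of norm at most $16(d+1)\Delta\|b\|/\eta$.*

*Proof.* The claim is trivial if $P(0)=0$, so let $P(0)=1$. Since $P(b)=0$, some homogeneous part $P_l$ with $l\ge1$ satisfies $|P_l(b)|\ge2^{-l}$.

The function $\vartheta\mapsto P_l(\operatorname{Re}(\exp(\mathrm i\vartheta)b))$ has $2^{-l}P_l(b)$ as its $l$-th Fourier coefficient. The maximum of $|P_l|$ on the real unit ball is therefore at least $(4\|b\|)^{-l}$. By (F4) on this ball and homogeneity, with probability at least $1-\eta$,
$$|P_l(a)|\ge\Big(\frac{\eta}{16(d+1)\|b\|}\Big)^l.$$
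In that case, $\omega\mapsto P(\omega a)$ is not constant. If its smallest root has modulus $\mu$, then Vieta's formula gives $|P_l(a)|\le(\Delta/\mu)^l$, which proves the claim. ∎

**Lemma 4.3 (Good triples).** *A triple drawn in Line 2 is good with probability at least $1-4\eta$.*

*Proof.* By (H), except with probability $\eta$, some $v\in V$ satisfies $\|x-v\|\le\delta$. Condition on such an $x$. The polynomial $f(z+\cdot)$ has the root $b=\pi(v-x)-\delta\xi$, and $\mathbb E\|b\|^2\le2(d+1)\delta^2$. Thus, $\|b\|\le\delta\sqrt{2(d+1)/\eta}$ except with probability $\eta$.

The first condition in the definition of a good triple says that the last coordinate axis meets $\pi(V)-z$ within distance $\rho$ of the origin. The law of $(\pi,\xi)$ is invariant under rotations of $\mathbb R^{d+1}$. We may therefore replace this axis by an independent uniform line, and Lemma 4.2 gives the first condition with a further loss of $\eta$.

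For the second condition, condition on $x$, $\pi_0$, and $t$. We have $s-s_a=u^\top(x-v_a)+\delta\xi_{d+1}$. Its real part or its imaginary part is a centered Gaussian of variance at least $\|x-v_a\|^2/2$. The condition thus fails with probability at most $2/\Gamma$ for each $a$, and with probability at most $\eta$ overall. ∎

#### 4.2.2 Feasibility

**Lemma 4.4 (Witnesses).** *With probability at least $1-\alpha$, both inputs to ORACLE are feasible.*

*Proof.* By Lemma 4.3 and Markov's inequality, fewer than $k/3$ triples are bad, except with probability $12\eta M/k=\alpha$. Assume that this is the case. The polynomials of degree at most $(d+1)\Delta$ form a space of dimension
$$k\prod_{i=1}^{d+1}\frac{(d+1)\Delta+i}{(d+2)\Delta+i}\ge k\Big(\frac{d+1}{d+2}\Big)^{d+1}\ge\frac k3.$$
This space therefore contains nonzero real polynomials $\Lambda$ and $\Lambda'$ such that $\Lambda(z)=\Lambda'(z')=0$ for every bad triple.

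For (DIP), take $g^*=\Lambda f$. At a bad triple, the left-hand side is zero. At a good triple, $g^*(t,\cdot)$ has a root within $\rho$ of $s$. Lemma 3.2 gives the constraint because $(8D^3\rho/\ell)^2\le\alpha^4/2$.

For (LIFT), let $\omega$ be uniform on the complex circle of radius $6\ell$ around zero. Let $\Pi$ be the orthogonal projection onto the span of the sampled points. Take
$$q^*(t,s)=\Lambda'(t,s)\,\partial_sf(t,s+\omega),\qquad p^*(t,s)=\Lambda'(t,s)\,\Pi\chi(t,s+\omega).$$
Their degrees are at most $D$, and $q^*\ne0$. At a bad triple, both sides of (LIFT) vanish. At a good triple, Lemma 3.3 gives the constraint in expectation over $\omega$, since $\rho\le\ell$ and $\Pi x=x$. ∎

#### 4.2.3 From the Sample to All Points

**Lemma 4.5 (Coarse fit).** *For a uniform $j\in S$, we have $\mathbb P[\|x_j-y_j^0\|>K\delta]\le56\alpha$.*

*Proof.* Let $x=x_j$, let $z=(t,s)$ be its encoding in Line 6, and let $z'=(t,s+\sigma)$ with a fresh $\sigma$ uniform in $[-2\ell,2\ell]$. Given $\pi$, this is an independent copy of the triples in Line 2.

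*Step 1: The constraints generalize.* Fix a sign and consider the inequality
$$g(z)^2\le\tfrac12J_z^\pm(g)+\alpha^{-4}\gamma\|g\|^2.\tag{1}$$
By Lemmas 3.1 and 4.4, each sampled triple violates (1) with probability at most $4\alpha$. The inequality is quadratic in the $k$ coefficients of $g$. By (F5), applied conditionally on $\pi$, the new triple violates it with probability at most $5\alpha$.

The pair $(q,p)$ has too many coefficients for this argument, so we test one random direction. Put
$$E=q(z')x-p(z'),\qquad B=L^2q(z')^2+\gamma\|(q,p)\|^2,$$
and let $a\in\mathbb R^n$ be an independent standard Gaussian vector. We have $(a^\top E)^2>\|E\|^2/\alpha$ with probability at most $\alpha$. Each sampled triple thus satisfies $(a^\top E)^2>\alpha^{-4}B$ with probability at most $5\alpha$.

Given $a$ and $\pi$, this event is quadratic in $2k+1$ parameters: the coefficients of $q$, those of $a^\top p$, and the number $\gamma\|(q,p)\|^2$. By (F5), it has probability at most $6\alpha$ for the new triple. Given everything except $a$, we have $(a^\top E)^2\ge\|E\|^2$ with probability above $0.3$. Hence, except with probability $20\alpha$, the new triple satisfies
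$$\|E\|^2\le\alpha^{-4}B.\tag{2}$$

*Step 2: The terms involving $\gamma$ are negligible.* Let $P\neq0$ be a nonnegative polynomial of degree at most $2D$, and let $\bar P$ be its mean over $[-1,1]^{d+1}$. Let $\sigma'$ be a shift with $|\sigma'|\le2\ell$. Both may be random, provided that the vector $\xi$ in the encoding $z$ is independent of $(P,\sigma',\pi,x)$.

The coordinates of $z$ have second moments at most two. The point $(t,s+\sigma')$ thus lies outside $[-R,R]^{d+1}$ with probability at most $\alpha/2$. Its conditional density is at most $\epsilon^{-(d+1)}$. By (F4) and the definition of $\theta$,
$$\mathbb P[P(t,s+\sigma')\le2\theta\bar P]\le\alpha.\tag{3}$$

Apply (3) with $P=g^2$ and $\pm\sigma'$ uniform in $[0,\ell]$. If $J_z^\pm(g)<\theta\|g\|^2$, then the event in (3) has conditional probability at least $\frac12$. Thus, for each sign, $J_z^\pm(g)\ge\theta\|g\|^2>0$ except with probability $2\alpha$. Together with (1), this shows that except with probability $14\alpha$,
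$$g(z)^2<\min\{J_z^+(g),J_z^-(g)\}.$$
In that case, $g(t,\cdot)^2$ is not constant and has a local minimum in $(s-\ell,s+\ell)$. Hence $h\ne0$ and $|s^*-s|\le\ell$.

Next, apply (3) with $P=q^2+\sum_ip_i^2$ and $\sigma'=\sigma$. Since $\|x\|\le1$, except with probability $\alpha$,
$$0<\theta\|(q,p)\|^2\le q(z')^2+\|p(z')\|^2\le3q(z')^2+2\|E\|^2.$$
Inserting this into (2) gives
$$\|E\|^2\le(\alpha^{-4}L^2+\epsilon^2)q(z')^2+\tfrac12\|E\|^2.$$
The last two displays force $q(z')\ne0$. Therefore, except with probability $21\alpha$,
$$\|x-(p/q)(z')\|\le2\alpha^{-2}L=K\delta.\tag{4}$$

*Step 3: The lift is accurate on the shifted hypersurface.* Condition on everything except $\sigma$ and $\tau$, and assume that $|s^*-s|\le\ell$. The density of $s^*+\tau$ is then at most twice the density of $s+\sigma$. So (4) fails at $(t,s^*+\tau)$ with at most twice the probability with which it fails at $z'$. The total failure probability is at most $14\alpha+42\alpha$. ∎

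#### 4.2.4 Translations

The residuals $w_j$ are short and lie close to a variety of dimension at most $2d$. They must therefore form few clusters, however large $n$ is.

**Lemma 4.6 (Trial).** *The variety $W_0$ always has dimension at most $d$ and degree at most $2D^{d+1}$. Under (H), the trial succeeds with probability at least $\frac12$.*

*Proof.* Let $Z$ be a component of $\{h=0\}$ on which the denominator of $\Phi$ does not vanish identically. The closure $Z'$ of its image is irreducible of some dimension $e\le d$. A generic choice of $e$ hyperplanes cuts $Z'$ in $\deg Z'$ points, all of which lie in the image. After clearing denominators, these hyperplanes pull back to equations of degree at most $D$. Their solution set in $Z$ has a separate irreducible component for each of the points. By (F1), $\deg Z'\le D^e\deg Z$. Summing over $Z$ and using $\deg h\le2D$ proves the first claim.

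Condition on Lines 1–6. Let $U$ be the Zariski closure of $\{v-y:v\in V,\ y\in W_0\}$. By (F1), it has dimension at most $2d$ and degree at most $2\Delta D^{d+1}$. By Lemma 2.3, its points of norm at most $(K+1)\delta$ are covered by $N$ balls of radius $\delta/8$.

Let $S'$ be the set of $j\in S$ with $\operatorname{dist}(x_j,V)\le\delta$ and $\|w_j\|\le K\delta$. For $j\in S'$ and a nearest point $v\in V$, the point $v-y_j^0\in U$ is within $\delta$ of $w_j$. Thus, $S'$ splits into at most $N$ classes, and two residuals in the same class differ by at most $\frac94\delta$.

If $j\in S'$ and Line 7 draws an index from the class of $j$, then $\|x_j-y_j\|\le\frac94\delta$. Let $c_l$ be the fraction of $S$ in class $l$. A uniform $j\in S$ lies in a class from which no index is drawn with probability
$$\sum_lc_l(1-c_l)^{10N}\le0.04.$$
By Lemma 4.5 and (H), the expected fraction of indices with $\|x_j-y_j\|>\frac94\delta$ is at most $56\alpha+\eta+0.04<\frac14$. Markov's inequality completes the proof. ∎

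#### 4.2.5 Correctness and Computational Complexity

*Proof of Theorem 4.1.* There are at most $1+\log_2m$ rounds. Each adds a variety of dimension at most $d$ and degree at most $20ND^{d+1}$. This proves the bounds on $W$.

In a given round, let $\delta_S$ be the smallest scale on the grid at which (H) holds, if there is one. This scale depends only on $S$. By Lemma 4.6 and a union bound, with probability at least $1-\beta$, every round in which $\delta_S$ exists accepts a trial with $\delta\le\delta_S$. Assume this event.

Let $V\in\mathcal V(d,\Delta)$, $r\ge\epsilon$, and $o=|\{j:\operatorname{dist}(x_j,V)>r\}|$. No point is moved by more than $\frac94$, so we may assume that $r<\frac34$. The grid then contains a scale in $[r,\frac43r]$. As long as $|S|\ge o/\eta$, condition (H) holds at this scale, and the round moves points by at most $\frac94\cdot\frac43r=3r$. At most $o/\eta$ points remain after these rounds. This proves the inequality.

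Each trial solves two semidefinite programs with $O(M)$ constraints and matrices of order at most $(M+1)k$. The logarithms of $1/\gamma$ and of the norms of the forms are bounded by polynomials in $d$, $\Delta$, $\log(1/\epsilon)$, and $\log(2+\max\|z\|)$, where the maximum is over the sampled triples. All other steps take time $mn(2d\Delta)^{O(d)}$. The number of trials is polylogarithmic in $m/(\epsilon\beta)$. ∎

Most of the degree comes from the translations. It can be traded for a larger approximation factor.

**Proposition 4.7 (Smaller degree).** *If the factor $3$ is replaced by $(2d\Delta)^{O(1)}$, then a variant of GAVI satisfies Theorem 4.1 with $\deg W\le2D^{d+1}(1+\log_2m)$. For hypersurfaces, that is, for $d=n-1$, one can achieve $\deg W\le2(n+1)\Delta(1+\log_2m)$.*

*Proof.* Omit Line 7, return $W_0$ and the points $y_j^0$, and replace $\frac94\delta$ by $K\delta$. Lemma 4.5 gives success with probability at least $\frac12$, and the preceding proof applies.

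For $d=n-1$, return $\{h\circ\pi=0\}$ and the points $\pi^{-1}(t,s^*)$ instead. By Step 2 of Lemma 4.5, the displacement is at most $\|\pi^{-1}\|(\delta\|\xi\|+\ell)$ except with probability $14\alpha$. Both $\|\pi^{-1}\|$ and $\|\xi\|$ are at most polynomial in $n$ with probability $0.9$. ∎

## 5 Least Squares and Exact Generators

Integrating the inequality of Theorem 4.1 over $r$ gives
$$\frac1m\sum_j\|x_j-y_j\|^2\le\frac{9C_0}m\sum_j\operatorname{dist}(x_j,V)^2+9\epsilon^2.\tag{5}$$
A second set of translations brings the constant arbitrarily close to one.

**Theorem 5.1 (Least squares).** *Let $\lambda\in(0,1)$. In expected time $n\,m^{O(1/\lambda)}(2d\Delta/\lambda)^{O(d)}\operatorname{polylog}(1/(\epsilon\beta))$, one can construct a variety $W'$ of dimension at most $d$ and degree at most $(2d\Delta/\lambda)^{O(d)}\log^3(2m)$, and points $y_j'\in W'\cap\mathbb R^n$, such that with probability at least $1-\beta$,*
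$$\frac1m\sum_j\|x_j-y_j'\|^2\le(1+\lambda)\Big(\inf_{V\in\mathcal V(d,\Delta)}\frac1m\sum_j\operatorname{dist}(x_j,V)^2+\epsilon^2\Big).$$

*Proof.* Run GAVI and put $w_j=x_j-y_j$. For a finite set $C$ of centers, let
$$\operatorname{cost}(C)=\frac1m\sum_j\min_{c\in C}\|w_j-c\|^2.$$
Fix $V\in\mathcal V(d,\Delta)$ and let $\mu^2=\frac1m\sum_j\operatorname{dist}(x_j,V)^2+\epsilon^2$. By (5), $\operatorname{cost}(\{0\})=O(\mu^2)$.

Let $U$ be the Zariski closure of $\{v-y:v\in V,\ y\in W\}$. There are points $b_j\in U$ with $\|w_j-b_j\|=\operatorname{dist}(x_j,V)$. The mean of $\|b_j\|^2$ is $O(\mu^2)$, so $\|b_j\|=O(\mu\sqrt m)$ for all $j$.

For $i=0,\dots,O(\log(2m))$, cover the points of $U$ of norm at most $2^i\mu$ by balls of radius $\lambda2^i\mu$. By Lemma 2.3, this requires at most $N'=(2d\Delta/\lambda)^{O(d)}\log^2(2m)$ centers, where $N'$ does not depend on $V$. Each $b_j$ is within $\lambda(\mu+2\|b_j\|)$ of a center. By Minkowski's inequality, these centers have cost at most $(1+O(\lambda))\mu^2$.

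Take as candidates all means of $\lceil1/\lambda\rceil$ residuals, with repetition. For any cluster of residuals, the mean of $\lceil1/\lambda\rceil$ uniform members has expected cost at most $1+\lambda$ times that of the best center (Inaba et al., 1994). Hence, some set $C^*$ of at most $N'$ candidates has cost at most $(1+O(\lambda))\mu^2$.

Starting from $C=\{0\}$, repeatedly add the candidate that lowers the cost most. The gains of the individual members of $C^*$ sum to at least $\operatorname{cost}(C)-\operatorname{cost}(C^*)$. After $N'\lceil\ln(1/\lambda)\rceil$ steps, we thus have
$$\operatorname{cost}(C)\le\operatorname{cost}(C^*)+\lambda\operatorname{cost}(\{0\})\le(1+O(\lambda))\mu^2.$$
Return $W'=\bigcup_{c\in C}(W+c)$ and $y_j'=y_j+c$, where $c$ is the center nearest to $w_j$. Rescaling $\lambda$ by an absolute constant completes the proof. ∎

The moved points satisfy exact polynomial laws, so an exact vanishing ideal algorithm can be applied to them.

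**Corollary 5.2 (Generators).** *Let $Y=\{y_1,\dots,y_m\}$ be the output of GAVI, and let $\Delta'$ be the bound on $\deg W$ from Theorem 4.1. Run OAVI on $Y$ with vanishing parameter zero and an exact oracle, up to degree $\Delta'$. The resulting generators $\mathcal G$ vanish at every $y_j$, their common roots lie in $W$, and $|\mathcal G|\le n\Delta'\binom{\Delta'+d}{d}$.*

*Proof.* The ideal generated by $\mathcal G$ contains all members of $\mathcal I_Y$ of degree at most $\Delta'$. Moreover, $|\mathcal G|\le n|\mathcal O|$, where $\mathcal O$ is a set of monomials of degree at most $\Delta'$ that are linearly independent on $Y$ (Wirth and Pokutta, 2022, Section 4.2). Since $Y\subseteq W$, (F2) bounds $|\mathcal O|$. By (F1), $W$ is cut out by polynomials of degree at most $\Delta'$, and their real and imaginary parts belong to $\mathcal I_Y$. ∎

For fixed $d$, the number of generators is thus linear in $n$ and polynomial in $\Delta$ and $\log m$.

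## 6 Generalization Bounds

The variety $W$ is determined by few data points, so we can use a sample compression argument (Littlestone and Warmuth, 1986).

**Theorem 6.1 (Out-sample distance).** *Let $X$ be drawn i.i.d. from a distribution $\mathcal D$ on the unit ball. Fix $V\in\mathcal V(d,\Delta)$ and $r\ge\epsilon$. With probability at least $1-3\beta$, the output of GAVI satisfies*
$$\mathbb P_{x\sim\mathcal D}[\operatorname{dist}(x,W\cap\mathbb R^n)>3r]\le8C_0\,\mathbb P_{x\sim\mathcal D}[\operatorname{dist}(x,V)>r]+\frac{(2d\Delta)^{O(d)}\log^2(m/(\epsilon\beta))}m.$$

*Proof.* Draw the continuous random variables of all possible trials in advance and condition on them. They are independent of $X$. The variety $W$ can then be reconstructed from a *description* and the data points that it names. A description lists the accepted trials, the indices that they drew in Lines 2 and 7, and whether the origin was added.

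A description names at most $\kappa=(M+10N)(1+\log_2m)$ points. The number $H$ of descriptions satisfies
$$\ln(H/\beta)\le(2d\Delta)^{O(d)}\log^2(m/(\epsilon\beta)).$$
We may assume that $m\ge2\kappa$, since the claim is trivial otherwise.

Fix a description, and let $P$ be the probability on the left-hand side of the theorem for its variety. The points that are not named are independent of this variety. Fewer than $Pm/4$ of them are at distance above $3r$ with conditional probability at most $\exp(-Pm/16)$, by Chernoff's bound. By a union bound over descriptions, except with probability $\beta$, the actual output satisfies
$$Pm\le4\,|\{j:\|x_j-y_j\|>3r\}|+16\ln(H/\beta).$$
Again by Chernoff's bound, except with probability $\beta$,
$$|\{j:\operatorname{dist}(x_j,V)>r\}|\le2m\,\mathbb P_{x\sim\mathcal D}[\operatorname{dist}(x,V)>r]+3\ln(1/\beta).$$
Combining both inequalities with Theorem 4.1 proves the claim. ∎

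## 7 Discussion

For every fixed intrinsic dimension, noisy data can be fitted by an exact variety in polynomial time, with distances that are optimal up to absolute constants among varieties of a given degree. No assumption on the noise or on the conditioning of the variety is needed. The reason is that (DIP) and (LIFT) normalize a polynomial separately at each data point. This rules out the behavior in Example 2.1, while the joint search remains a convex problem after relaxation.

The results have limits. The degree of the output exceeds that of the competitor, and we do not know how much of this increase is necessary. The output is guaranteed to be close to the data, but it may have further branches far from them, so it does not identify the underlying variety. Finally, the constants are large, and GAVI has not been implemented. A natural next question is whether a constant approximation factor is possible in polynomial time with degree nearly linear in $\Delta$.
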